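# HOEFFDING-DECOMPOSABLE SEQUENCES OF NONCOMMUTATIVE OBSERVATIONS AND A SHARP LOWER BOUND ON THE CONCENTRATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gerdjikov, Sariev and Savov announced that the exchangeable Hoeffding-decomposable sequences are mixtures of measure-valued Pólya sequences and i.i.d. sequences. We determine how far this extends when one observation is described by a separable unital $C^*$-algebra, samples by its tensor powers, and orthogonality by the GNS inner product. The decomposable sequences are exactly the orthogonal mixtures of urn sequences, each reinforced through a von Neumann algebra $\mathcal N$. An exchangeable urn with concentration parameter $\theta$ exists only if $\mathcal N$ is the direct sum of an abelian algebra and finitely many matrix algebras, of sizes $r_1,\dots,r_m\ge2$, with $\theta\ge r_1+\dots+r_m$. This bound is attained. We find all admissible parameters and construct the priors from gamma processes and Wishart matrices.

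**Key words:** Hoeffding decomposition, exchangeability, Pólya urns, symmetric states, Wishart distribution

**2020 Mathematics Subject Classification:** 60G09, 46L53, 60G25, 62J10

## 1. Introduction and preliminaries

Hoeffding decomposability under exchangeability was introduced by PECCATI [1] and studied on finite sets in [2,3]. GERDJIKOV, SARIEV and SAVOV [4] announced a characterization on standard Borel spaces. It says that decomposability amounts to additivity of the predictions, and that, given a parameter revealed by the first observation, the sequence is i.i.d. or a measure-valued Pólya sequence in the sense of [5]. In that setting, every reinforcement kernel that occurs can be combined with every concentration parameter $\theta>0$.

The definition of decomposability uses only Hilbert space notions, so it also makes sense for quantum observations. For product states, Hoeffding decompositions were constructed in [6,7]. We know of no characterization for mixtures of product states, even on $2\times2$ matrices.

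We give one for every separable unital $C^*$-algebra. The description by urns persists (Theorem 5) and new urns appear, but the free choice of parameters is lost (Theorem 4). In particular, the noncommutative part of the reinforcement has dimension at most $\theta^2$. The proofs do not use the results of [4], and they cover the commutative case as well.

Let $\mathcal A$ be a separable unital $C^*$-algebra, with compact metrizable state space $\mathcal S$. An *exchangeable sequence* is a consistent family of permutation-invariant states $\varphi_n$ on the minimal tensor powers $\mathcal A^{\otimes n}$. By Størmer's theorem [8],
$$\varphi_n=\mathbb E[\sigma^{\otimes n}],\qquad \sigma\sim Q,$$
for a unique probability measure $Q$ on $\mathcal S$, the *prior*. Classical sequences correspond to $\mathcal A=C(\mathbb X)$.

For a state $\varphi$, let $L^2(\varphi)$ be its GNS space, with inner product $\langle a,b\rangle=\varphi(a^*b)$. The algebra acts on it by left multiplication, and we use the same letter for an element and its class. Put $\nu=\varphi_1$, $H=L^2(\nu)$, $H_n=L^2(\varphi_n)$ and $H_0=\mathbb C\Omega$, where $\Omega$ is the class of the unit. We embed $H_n$ in $H_{n+1}$ through the first $n$ positions and write $D_n:H_{n+1}\to H_n$ for the orthogonal projection.

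For symmetric $\psi\in H_k$, let $\psi_J\in H_n$ be its copy in the positions $J\subseteq\{1,\dots,n\}$, and put $U_n\psi=\sum_{|J|=k}\psi_J$. These statistics form a space $SU_k^n$, which increases with $k$. Under $\sigma^{\otimes n}$, the inner product of $\psi_J$ and $\psi_{J'}$ is the squared norm of the contraction of $\psi$ to $|J\cap J'|$ positions. Hence $\|U_n\psi\|\ge\|\psi\|$, and $SU_k^n$ is closed. Put $SH_k^n=SU_k^n\ominus SU_{k-1}^n$, and call $\psi$ *degenerate* if $D_{k-1}\psi=0$.

**Definition 1** (cf. [1]). An exchangeable sequence is *Hoeffding-decomposable* if, for all $1\le k\le n$,
$$SH_k^n=\{U_n\psi:\ \psi\in H_k\text{ symmetric and degenerate}\}.$$

The space $H$ embeds isometrically in $\int^\oplus L^2(\sigma)\,Q(d\sigma)$. Write $\xi_\sigma$ for the field of $\xi\in H$, and define
$$s(\xi,\eta)=\langle\xi_\sigma,\eta_\sigma\rangle,\qquad V\xi=s(\Omega,\xi),\qquad \xi^\circ=\xi_\sigma-(V\xi)\Omega_\sigma,\qquad \Gamma(\xi,\eta)=\langle\xi^\circ,\eta^\circ\rangle .$$
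Thus $Va=\sigma(a)$ is the mean given $\sigma$, and $\Gamma$ is the covariance given $\sigma$. The map $V:H\to L^2(Q)$ is a contraction, and $s,\Gamma:H\times H\to L^1(Q)$ are continuous. The operator $T=V^*V$ satisfies
$$0\le T\le I,\qquad T\Omega=\Omega,\qquad \mathbb E[\Gamma(\xi,\eta)]=\langle\xi,(I-T)\eta\rangle. \tag{1}$$

A *polynomial* is a polynomial expression in finitely many $\sigma(a)$, $a\in\mathcal A$. By the Stone–Weierstrass theorem, an integrable function that integrates to zero against all polynomials vanishes a.s. For $\xi\in H$, define $\partial_\xi$ on such expressions by the Leibniz rule and
$$\partial_\xi\,\sigma(a)=V(a\xi)-\sigma(a)V\xi=\Gamma(a^*,\xi).$$

## 2. Predictive characterization

For $f\in H$, let $f_i$ denote its copy in position $i$, so that $D_nf_{n+1}$ is the prediction of $f$ from $n$ observations. For classical sequences, the equivalence of (i) and (ii) below and the formula for $\Lambda_n$ are stated in [4]. Condition (iii) is an integration by parts formula, as in the theory of conjugate priors [9].

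**Proposition 2.** *For an exchangeable sequence, the following are equivalent.*

(i) *The sequence is Hoeffding-decomposable.*

(ii) *For all $n\ge1$ and $f\in H$, there is $\Lambda_nf\in H$ with $D_nf_{n+1}=\sum_{i=1}^n(\Lambda_nf)_i$.*

(iii) *For all $u\in H$ and all polynomials $F$,*
$$\mathbb E[\partial_{Tu}F]=\mathbb E[V(u-Tu)\,F]. \tag{2}$$

*In this case $\Lambda_n=(I+(n-1)T)^{-1}T$.*

*Proof.* (i)⇒(ii). Let $\psi\in H_k$ be symmetric and degenerate, with $k\ge2$. Then
$$0=\langle U_{k+1}\psi,U_{k+1}f\rangle=(k+1)\langle\psi,f_{k+1}\rangle.$$
Hence $\langle U_n\psi,D_nf_{n+1}\rangle=0$ for $n\ge k$. The symmetric vector $D_nf_{n+1}$ is orthogonal to $SH_2^n,\dots,SH_n^n$, so it lies in $SU_1^n$.

(ii)⇒(i). The projection $D_n$ commutes with left multiplication by $\mathcal A^{\otimes n}$. For $a\in\mathcal A$ and $1\le j\le n$, this gives
$$D_nU_{n+1}(a^{\otimes j})=U_n(a^{\otimes j})+U_n(a^{\otimes(j-1)})\,U_n(\Lambda_na)\in SU_j^n.$$
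By polarization and density, $D_nSU_j^{n+1}\subseteq SU_j^n$. If $\psi\in H_k$ is symmetric and degenerate and $Y\in SU_{k-1}^n$, then
$$\langle U_n\psi,Y\rangle=\tbinom nk\langle\psi,D_k\cdots D_{n-1}Y\rangle=0.$$
Every symmetric element of $H_k$ is the sum of a degenerate one and an element of $SU_{k-1}^k$, and $U_n$ maps the latter space into $SU_{k-1}^n$. This proves (i).

(ii)⇔(iii). Testing against product vectors, we see that $D_nf_{n+1}=U_n\xi$ means
$$\mathbb E\Big[Vf\prod_{i=1}^n\sigma(a_i)\Big]=\sum_{i=1}^n\mathbb E\Big[V(a_i\xi)\prod_{j\ne i}\sigma(a_j)\Big]\quad\text{for all }a_1,\dots,a_n\in\mathcal A. \tag{3}$$
The choice $a_2=\dots=a_n=1$ gives $Tf=(I+(n-1)T)\xi$, which determines $\Lambda_n$. Write $f=u+(n-1)Tu$ and $\xi=Tu$. Subtracting $n\,\mathbb E[V\xi\prod_i\sigma(a_i)]$ from both sides turns (3) into (2) for $F=\prod_i\sigma(a_i)$, and this step is reversible. ∎

## 3. Noncommutative Pólya sequences and Hoeffding decomposability

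Let $\mathcal C(\nu)$ be the algebra of bounded operators on $L^2(\nu)$ that commute with left multiplication by $\mathcal A$. The functional $\tau(x)=\langle\Omega,x\Omega\rangle$ is a faithful normal state on it.

**Definition 3.** Let $\theta>0$, let $\mathcal N\subseteq\mathcal C(\nu)$ be a von Neumann algebra containing $I$, and let $e$ be the projection onto $\overline{\mathcal N\Omega}$. An exchangeable sequence with $\varphi_1=\nu$ is a *noncommutative Pólya sequence*, denoted $\mathrm{NPS}(\theta,\nu,\mathcal N)$, if
$$D_nf_{n+1}=\frac{\theta\langle\Omega,f\rangle\Omega+\sum_{i=1}^n(ef)_i}{\theta+n},\qquad f\in H,\ n\ge1. \tag{4}$$

When $\mathcal A=C(\mathbb X)$, we have $\mathcal C(\nu)=L^\infty(\nu)$ and $e$ is a conditional expectation. Then (4) is the rule of a measure-valued Pólya sequence reinforced by the corresponding conditional distribution. The choice $\mathcal N=\mathbb CI$ gives the i.i.d. sequence $\nu^{\otimes n}$.

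Write $M_r$ for the complex $r\times r$ matrices, and put
$$\mathcal W_r=\{1,2,\dots,r-1\}\cup(r-1,\infty).$$
We use Gindikin's theorem [10, Theorem VII.3.1] in the following form. For $t>0$, there is a random positive semidefinite $W\in M_r$ with
$$\mathbb E[\exp(-\operatorname{tr}Wx)]=\det(1+x)^{-t}\quad\text{for all }x\ge0$$
if and only if $t\in\mathcal W_r$. This $W$ is a complex Wishart matrix of shape $t$.

Suppose that $\tau$ is a trace on $\mathcal N$. For $a\ge0$ in $\mathcal A$, the functional $x\mapsto\langle\Omega,ax\Omega\rangle$ on $\mathcal N$ lies between $0$ and $\|a\|\tau$. It therefore equals $\tau(\Psi(a)\,\cdot\,)$ for a unique $\Psi(a)\ge 0$ in $\mathcal N$. This defines a positive unital linear map $\Psi:\mathcal A\to\mathcal N$ with $\Psi(a)\Omega=e(a\Omega)$. Since $e$ commutes with $\mathcal N$,
$$e(ax\Omega)=x\Psi(a)\Omega,\qquad a\in\mathcal A,\ x\in\mathcal N. \tag{5}$$

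**Theorem 4.** *An $\mathrm{NPS}(\theta,\nu,\mathcal N)$ exists if and only if the following three conditions hold.*

1) *$\tau$ is a trace on $\mathcal N$.*

2) *$\mathcal N\cong\mathcal N_{\rm ab}\oplus M_{r_1}\oplus\dots\oplus M_{r_m}$, where $\mathcal N_{\rm ab}$ is abelian or zero, $0\le m<\infty$, and $r_j\ge2$.*

3) *$\theta\tau(p_j)\in\mathcal W_{r_j}$ for each $j$, where $p_j$ is a minimal projection of $M_{r_j}$.*

*In particular, existence requires*
$$\theta\ge r_1+\dots+r_m. \tag{6}$$
*When the sequence exists, it is unique. Identify $(\mathcal N_{\rm ab},\tau)$ with $L^\infty(\mathbb Y,\mu)$. Then the prior is the law of*
$$\sigma(a)=\frac{W(\Psi(a))}{W(1)},\qquad W(x_0\oplus\dots\oplus x_m)=\int x_0\,dG+\sum_{j=1}^m\operatorname{tr}(W_jx_j), \tag{7}$$
*where $G$ is a gamma process with shape measure $\theta\mu$, each $W_j$ is complex Wishart of shape $\theta\tau(p_j)$, and all are independent.*

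A probability measure $\pi$ on $\mathcal S$ with barycentre $\nu$ is *orthogonal* if the canonical isometry $L^2(\nu)\to\int^\oplus L^2(\omega)\,\pi(d\omega)$ is onto; see [11, Chapter 4]. For classical observations, this means that $\omega$ is a function of the first observation.

**Theorem 5.** *An exchangeable sequence on a separable unital $C^*$-algebra is Hoeffding-decomposable if and only if its prior has the form*
$$Q=\int Q_\omega\,\pi(d\omega),$$
*where $\pi$ is orthogonal, $\omega\mapsto Q_\omega$ is a probability kernel, and $Q_\omega$ is the prior of an $\mathrm{NPS}(\theta_\omega,\omega,\mathcal N_\omega)$ for $\pi$-almost every $\omega$.*

For $\mathcal A=C(\mathbb X)$ there are no matrix summands, and we recover the description in [4, Corollary 4]. The degenerate sequences appearing there are absorbed into $\pi$. The next result records the limits of the extension.

**Corollary 6.**

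(a) *For all $m\ge1$ and $r_1,\dots,r_m\ge2$, equality in (6) is attained.*

(b) *If an $\mathrm{NPS}(\theta,\nu,\mathcal N)$ has $\theta<2$, then $\mathcal N$ is abelian. Its prior is the law of $\int R_y\,\tilde P(dy)$, for a classical Dirichlet process $\tilde P$ and fixed states $R_y$.*

(c) *If $\mathcal A$ has no nonzero finite-dimensional representation, then no exchangeable sequence obeys the Blackwell–MacQueen rule, that is, (4) with $e=I$, for any $\theta$ and $\nu$.*

*Proof.* For (a), take $\mathcal A=\bigoplus_jM_{r_j}$, $\theta=\sum_jr_j$, $\nu=\theta^{-1}\operatorname{tr}$ and $\mathcal N=\mathcal C(\nu)$. Then $\theta\tau(p_j)=1$ for all $j$. Part (b) follows from (6) and (7).

In (c), the rule gives $\ker(I-T)=\mathbb C\Omega$ and $\operatorname{ran}T=H$. By Lemma 10 below, the sequence is an NPS with $\overline{\mathcal N\Omega}=H$. Thus $\Omega$ is a cyclic trace vector for $\mathcal N$, and $\mathcal N'$ is anti-isomorphic to $\mathcal N$. By 2), $\mathcal N'$ has a unital finite-dimensional representation. Left multiplication maps $\mathcal A$ unitally into $\mathcal N'$, a contradiction. ∎

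For example, on $M_r$ with $r\ge2$ and the normalized trace, the Blackwell–MacQueen rule is realized exactly when
$$\theta\in\{r,2r,\dots,(r-1)r\}\cup\big((r-1)r,\infty\big).$$
For integer $\theta/r$, the priors are the induced measures of [12]. The smallest value $\theta=r$ gives a uniformly random pure state, for which the linear form of the prediction is known; see, e.g., [13].

The inner product matters here. The vector $D_nf_{n+1}$ need not be self-adjoint when $f$ is, and one may instead use the best self-adjoint predictor of PERSONICK [14]. Its additivity does not imply decomposability, as the following example shows.

Let $X,Y,Z$ be the Pauli matrices, and let $\sigma$ have density $\rho_t=\frac12(1+X\cos t+Y\sin t)$, with $t$ uniform on the circle. With $a\circ b=\frac12(ab+ba)$, we have $X\circ\rho_t=\rho_t\cos t-\rho_t'\sin t$. Integration by parts gives
$$\Big(\sum_{i=1}^nX_i\Big)\circ\mathbb E[\rho_t^{\otimes n}]=(n+1)\,\mathbb E[\rho_t^{\otimes n}\cos t].$$
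This is the normal equation showing that the best self-adjoint predictor of $X_{n+1}$ is $\sum_iX_i/(n+1)$. The same holds for $Y$, and the predictor of $Z$ is zero. However, $T$ has eigenvalues $1,\frac12,\frac12,0$. If the sequence were decomposable, Lemma 10 would give a three-dimensional $*$-subalgebra of $\mathcal C(\nu)\cong M_2$, and there is none.

## 4. Proof of Theorem 4

By polarization, (4) is equivalent to $V=Ve$ together with
$$(\theta+n)\,\mathbb E[V\xi\,\sigma(a)^n]=\theta\langle\Omega,\xi\rangle\,\mathbb E[\sigma(a)^n]+n\,\mathbb E[V(a\xi)\,\sigma(a)^{n-1}] \tag{8}$$
for $\xi\in eH$, self-adjoint $a\in\mathcal A$ and $n\ge0$. Here $V=Ve$ follows from (4) with $n=1$, which gives $T(I-e)=0$.

*Necessity.* Take $n=1$ and $\xi=x\Omega$ in (8), with $x\in\mathcal N$. By linearity and density,
$$(\theta+1)\,\mathbb E[V(x\Omega)\,V\eta]=\theta\tau(x)\langle\Omega,\eta\rangle+\langle\Omega,x\eta\rangle,\qquad\eta\in H.$$
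For $\eta=y\Omega$ with $y\in\mathcal N$, the left side is symmetric in $x$ and $y$. Thus $\tau(xy)=\tau(yx)$, which is 1).

Let $\gamma\sim\mathrm{Gamma}(\theta,1)$ be independent of $\sigma$, and put $W(x)=\gamma V(x\Omega)$. Fix a self-adjoint $a$ and let $x=\Psi(a)$, so that $W(x)=\gamma\sigma(a)$. Apply (8) with $\xi=x^k\Omega$, multiply by $\mathbb E[\gamma^n]$, and use (5):
$$\mathbb E[W(x^k)W(x)^n]=\theta\tau(x^k)\,\mathbb E[W(x)^n]+n\,\mathbb E[W(x^{k+1})W(x)^{n-1}].$$
Iteration from $k=1$ yields
$$\mathbb E[W(x)^{n+1}]=\sum_{j=0}^n\binom nj\,j!\,\theta\tau(x^{j+1})\,\mathbb E[W(x)^{n-j}].$$
So the $k$th cumulant of $W(x)$ is $(k-1)!\,\theta\tau(x^k)$. These are the cumulants of $\int t\,G_x(dt)$, where $G_x$ is a gamma process whose shape measure is $\theta$ times the spectral distribution of $x$ under $\tau$. Both variables have exponential moments, so their laws agree. We obtain a form of the Cifarelli–Regazzini identity [15]:
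$$\mathbb E[\exp(iW(x))]=\exp\{-\theta\tau(\log(1-ix))\}. \tag{9}$$

This extends to all self-adjoint $x\in\mathcal N$. Indeed, $\Psi(\mathcal A)$ is dense in $\mathcal N$ for the norm $\|x\Omega\|$. Taking adjoints preserves this norm, so the same density holds for the self-adjoint parts. The left side of (9) is continuous in this norm. So is the right side, since the derivative of $\tau(\log(1-ix))$ in a self-adjoint direction $y$ has modulus $|\tau((1-ix)^{-1}y)|\le\|y\Omega\|$.

Consequently, for every $x\ge0$ in $\mathcal N$, we have $W(x)\ge0$ a.s. and
$$\mathbb E[\exp(-W(x))]=\exp\{-\theta\tau(\log(1+x))\}. \tag{10}$$
Consider any copy of $M_r$ in $\mathcal N$, not necessarily containing $I$, with minimal projection $p$. On this copy, $W$ is represented by a random positive semidefinite matrix with Laplace transform $\det(1+x)^{-\theta\tau(p)}$. Gindikin's theorem gives
$$\theta\tau(p)\in\mathcal W_r. \tag{11}$$

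Let $z$ be the largest central projection for which $\mathcal Nz$ is abelian, and let $q\le1-z$ be a nonzero projection of $\mathcal N$. Some projection $q'\le q$ is not central, for otherwise $q$ would be central and $\mathcal Nq$ abelian. The polar decomposition of a nonzero element of $q'\mathcal N(1-q')$ produces a copy of $M_2$ with a minimal projection below $q'$. By (11), $\tau(q)\ge1/\theta$.

Thus $\mathcal N(1-z)$ contains at most $\theta$ mutually orthogonal nonzero projections, so it is finite-dimensional. This proves 2), and (11) gives 3). The bound (6) follows from $\theta\ge\sum_jr_j\,\theta\tau(p_j)$.

Finally, (9) determines the finite-dimensional distributions of $\gamma\sigma$, and hence the law of $\sigma$. This proves uniqueness.

*Sufficiency.* Define $W$ and $\sigma$ by (7). Since $\mathcal A$ is separable and $\Psi$ is positive and unital, the abelian component of $\Psi(a)$ has a version $y\mapsto R_y(a)$ with each $R_y$ a state. So $\sigma$ is a random state.

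The Laplace transforms of $G$ and the $W_j$ show that (10) holds for $x\ge0$, and also for self-adjoint $x$ with $\|x\|<1$. In particular, $W(1)\sim\mathrm{Gamma}(\theta,1)$. By (10), tilting the law of $W$ by $\exp(-tW(1))$ gives the law of $W/(1+t)$. This leaves the law of $P=W/W(1)$ unchanged, so $P$ is independent of $W(1)$.

For self-adjoint $y\in\mathcal N$ with $\|y\|<1$, differentiation of (10) gives
$$\mathbb E[W(w)\exp W(y)]=\theta\tau((1-y)^{-1}w)\,\mathbb E[\exp W(y)].$$
This holds first for self-adjoint $w$, and then for all $w\in\mathcal N$ by linearity. Take $w=x(1-y)$, compare the terms of degree $n$ in $y$, and divide by $\mathbb E[W(1)^n]$:
$$(\theta+n)\,\mathbb E[P(x)P(y)^n]=\theta\tau(x)\,\mathbb E[P(y)^n]+n\,\mathbb E[P(xy)P(y)^{n-1}]. \tag{12}$$

The case $n=0$ gives $\mathbb E[P]=\tau$, whence $\mathbb E[\sigma]=\nu$. Also $\mathbb E|P(x)|^2\le\tau(x^*x)$, so $x\Omega\mapsto P(x)$ extends continuously to $eH$. Its composition with $e$ agrees with $V$ on $\mathcal A$, and hence on $H$. Thus $V=Ve$ and $V(x\Omega)=P(x)$. By (5), identity (12) with $y=\Psi(a)$ is (8) for $\xi=x\Omega$, and such vectors are dense in $eH$. ∎

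## 5. Proof of Theorem 5

Throughout Lemmas 7–10 the sequence is Hoeffding-decomposable. We compare the two orders in which (2) and its conjugate can be applied. A related compatibility argument was used by HANDA [16] for reversible Fleming–Viot processes.

For $b\in\mathcal A$, define $\Phi(b)\in\mathcal C(\nu)$ by
$$\langle\xi,\Phi(b)\eta\rangle=\mathbb E[\sigma(b)\,s(\xi,\eta)].$$
Then $\Phi(b)^*=\Phi(b^*)$ and $\Phi(b)\Omega=Tb$. Let $\mathcal N_0$ be the unital $*$-algebra generated by $\Phi(\mathcal A)$, and put $\mathcal J=\overline{\operatorname{ran}T}$.

**Lemma 7.** (a) *$\mathcal N_0\Omega$ is contained in $\operatorname{ran}T$ and is dense in $\mathcal J$.*

(b) *For all $u,u'\in H$, $\ \Gamma(Tu',u)=\Gamma(u',Tu)$ a.s.*

*Proof.* (a) Let $K=\Lambda_2$, which is self-adjoint and has the same range as $T$. For $n=2$, equation (3) reads
$$\mathbb E[Vf\,\sigma(a)\sigma(b)]=\mathbb E[V(aKf)\,\sigma(b)]+\mathbb E[\sigma(a)\,V(bKf)].$$
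We read this once with $a$ as the test vector, and once, after conjugation, with $f$ as the test vector. By continuity, for all $\eta\in H$,
$$\Phi(b)K\eta+T(bK\eta)=V^*(\sigma(b)V\eta)=K\big(\Phi(b)\eta+bT\eta\big).$$
So $\Phi(b)$ preserves $\operatorname{ran}T$, which contains $\Omega$. Density holds because $\mathcal N_0\Omega\supseteq T\mathcal A$.

(b) By continuity in $\eta$, formula (2) extends to expressions $F\,\overline{V\eta}$, with the rule $\partial_\xi\overline{V\eta}=\Gamma(\eta,\xi)$. Put $\bar\partial_\xi F=\overline{\partial_\xi\overline F}$. The conjugate of (2) then holds for expressions $F\,V\eta$, with $\bar\partial_\xi V\eta=\Gamma(\xi,\eta)$.

Since $\bar\partial_{\xi'}\sigma(a)=\Gamma(\xi',a)=\overline{V(a^*\xi')}-\sigma(a)\overline{V\xi'}$, these rules give
$$\partial_\xi\Gamma(\xi',a)=\big\langle\xi'^\circ,(a-\sigma(a))\xi^\circ\big\rangle=\bar\partial_{\xi'}\Gamma(a^*,\xi). \tag{13}$$
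Hence $\partial_\xi\bar\partial_{\xi'}F=\bar\partial_{\xi'}\partial_\xi F$ for all polynomials $F$.

Take $\xi=Tu$, $\xi'=Tu'$, $c=V(u-\xi)$ and $c'=V(u'-\xi')$. Integrating by parts twice in each order, we get
$$\mathbb E[\partial_\xi\bar\partial_{\xi'}F]=\mathbb E\big[(c\,\overline{c'}-\Gamma(\xi',u-\xi))F\big],\qquad \mathbb E[\bar\partial_{\xi'}\partial_\xi F]=\mathbb E\big[(c\,\overline{c'}-\Gamma(u'-\xi',\xi))F\big].$$
As $F$ is arbitrary, (b) follows. ∎

The next lemma allows us to differentiate almost sure identities without assuming higher moments.

**Lemma 8.** *Let $x\in\mathcal N_0$, write $\xi=x\Omega=Tu$, and put $c=V(u-\xi)$.*

(a) *Given finitely many $\eta_i\in H$, put $S=(s(\eta_i,\eta_j))_{i,j}$ and $S^x=(s(\eta_i,x\eta_j))_{i,j}$. Let $\chi$ be a complex $C^1$ function on the Hermitian matrices such that $\chi$, $d\chi$ and $A\mapsto d\chi_A(A)$ are bounded. Extend $d\chi_A$ complex-linearly to all matrices. Then, for every polynomial $F$,*
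$$\mathbb E[\chi(S)(cF-\partial_\xi F)]=\mathbb E\big[F\,d\chi_S(S^x-(V\xi)S)\big]. \tag{14}$$

(b) *If a finite sum $\sum_ks(v_k,w_k)\,s(v'_k,w'_k)$ vanishes a.s., then so does $\sum_ks(v_k,xw_k)\,s(v'_k,xw'_k)$.*

*Proof.* (a) Suppose first that all $\eta_i$ lie in $\mathcal A$. Then $S_{ij}=\sigma(\eta_i^*\eta_j)$ is bounded. Since $x$ commutes with left multiplication, $\partial_\xi S=S^x-(V\xi)S$. So (14) is (2) when $\chi$ is a polynomial, and it follows for the given $\chi$ by $C^1$ approximation on a compact set.

In general, approximate the $\eta_i$ by elements of $\mathcal A$. The matrices $S$ and $S^x$ converge in $L^1$, and a.s. along a subsequence. The three boundedness assumptions allow passage to the limit.

(b) Write the sum as $q(S)$, where $q$ is a homogeneous quadratic polynomial in the entries. Take $\chi=hq$ with $h\in C_c^1$. Almost surely $\chi(S)=0$, $d\chi_S=h(S)\,dq_S$ and $dq_S(S)=2q(S)=0$. Thus (14) gives $\mathbb E[F\,h(S)\,dq_S(S^x)]=0$ for all $F$ and $h$. Therefore
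$$\sum_k\big[s(v_k,xw_k)\,s(v'_k,w'_k)+s(v_k,w_k)\,s(v'_k,xw'_k)\big]=0\quad\text{a.s.}$$
This is a relation of the same type as the original one. Apply the operation twice with $x$, and subtract the result of applying it once with $x^2$. What remains is twice the required sum. ∎

Let $\Pi_B$ be the spectral projection of $T$ for a Borel set $B$, and let $\mathcal Z=\ker(I-T)$. By (1), $\zeta^\circ=0$ a.s. for $\zeta\in\mathcal Z$.

**Lemma 9.** (a) *If $B,B'\subseteq(0,1]$ are disjoint, $\eta\in\Pi_BH$ and $\eta'\in\Pi_{B'}H$, then $\|\eta^\circ\|\,\|\eta'^\circ\|=0$ a.s.*

(b) *If $\zeta\in\mathcal Z$ and $x\in\mathcal N_0$, then $V(x\zeta)=V(x\Omega)\,V\zeta$ a.s.*

*Proof.* Fix $x\in\mathcal N_0$, put $\xi=x\Omega$, and define
$$\alpha(u)=V(xu)-V\xi\,Vu,\qquad\beta(u)=\Gamma(u,\xi).$$
Both maps are continuous from $H$ to $L^1(Q)$, and $\alpha(a)=\beta(a^*)$ for $a\in\mathcal A$.

Write Lemma 7(b) as a quadratic relation, using
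$$\Gamma(v,w)=s(v,w)s(\Omega,\Omega)-s(v,\Omega)s(\Omega,w).$$
Apply Lemma 8(b) to it with $x-tI$ in place of $x$. The result is polynomial in $t$, so almost surely it holds for all $t\in\mathbb C$ at once. At $t=V\xi$ it becomes
$$\beta(Tu')\,\alpha(u)=\beta(u')\,\alpha(Tu)\quad\text{a.s.}$$
By iteration, $T$ can be replaced here by any real polynomial in $T$. Approximate $\mathbb 1_B$ by such polynomials in $L^2$ of the spectral measures of $u$ and $u'$, and pass to the limit in probability. Then $T$ can be replaced by $\Pi_B$, and so, for every Borel set $B$,
$$\beta(\Pi_Bu')\,\alpha(\Pi_{B^c}u)=0\quad\text{a.s.} \tag{15}$$

(a) Using (15) for both $B$ and $B^c$, we get $\beta(\eta)\beta(\eta')\alpha(u)=0$ for every $u\in H$. Take $u=a^*$ and let $a\to\eta$ in $H$. This gives $\beta(\eta)^2\beta(\eta')=0$. Hence
$$\Gamma(\eta,\xi)\,\Gamma(\eta',\xi)=0$$
for $\xi\in\mathcal N_0\Omega$, and then for all $\xi\in\mathcal J$. The choice $\xi=\eta$ and the Cauchy–Schwarz inequality give $\Gamma(\eta',\eta)=0$. The choice $\xi=\eta+\eta'$ now gives (a).

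(b) Since $\beta$ vanishes on $\mathcal Z$, (15) with $B=[0,1)$ gives $\beta(u')\alpha(\zeta)=0$ for all $u'\in H$. Take $u'=a^*$ and let $a\to\zeta$. We obtain $\alpha(\zeta)^2=0$. ∎

**Lemma 10.** *If $\mathcal Z=\mathbb C\Omega$, the sequence is an $\mathrm{NPS}(\theta,\nu,\mathcal N_0'')$ for some $\theta>0$, and the projection $e$ has range $\mathcal J$.*

*Proof.* Suppose that $(0,1)$ is the disjoint union of Borel sets $B$ and $B'$ such that $L=\Pi_BH$ and $L'=\Pi_{B'}H$ are both nonzero. Then
$$H=\ker T\oplus\mathbb C\Omega\oplus L\oplus L'.$$

Let $u\in L$ and $\eta'\in L'$. By Lemma 9(a) and (13), we have $\partial_{Tu}\big(F\,\Gamma(\eta',a)\big)=0$ a.s. for every polynomial $F$ and every $a\in\mathcal A$. The extension of (2) used in Lemma 7 now gives $V(u-Tu)\,\Gamma(\eta',a)=0$ a.s. Let $a\to\eta'$ and use the density of $(I-T)L$ in $L$. It follows that $V\eta\cdot\Gamma(\eta',\eta')=0$ for all $\eta\in L$. Together with Lemma 9(a), this says that
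$$\eta_\sigma=0\quad\text{a.s. on }\{\eta'^\circ\ne0\},\qquad\eta\in L,\ \eta'\in L'. \tag{16}$$

Fix $\eta\in L$ and $a\in\mathcal A$. By (16), $\Gamma(\eta',a\eta)=0$ a.s. for all $\eta'\in L'$, so $a\eta\perp L'$ by (1). Therefore
$$a\eta=\langle\Omega,a\eta\rangle\Omega+\eta_1+\eta_0,\qquad\eta_1\in L,\ \eta_0\in\ker T=\ker V.$$
For nonzero $\eta'\in L'$, the event $\{\eta'^\circ\ne0\}$ has positive probability, by (1). On this event $V(a\eta)=V\eta_1=0$, and so $\langle\Omega,a\eta\rangle=0$. Since $a$ is arbitrary, $\eta=0$. This contradicts $L\ne\{0\}$.

Hence $T$ equals a constant $\lambda\in(0,1)$ on $\mathcal J\ominus\mathbb C\Omega$, where $\lambda$ is arbitrary if that space is zero. By Lemma 7(a), $\overline{\mathcal N_0''\Omega}=\mathcal J$. The formula for $\Lambda_n$ in Proposition 2 now gives (4) with $\theta=(1-\lambda)/\lambda$. ∎

*Proof of Theorem 5.* Assume that the sequence is Hoeffding-decomposable, and let $\mathcal G$ be the $\sigma$-field generated by the variables $V\zeta$, $\zeta\in\mathcal Z$.

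Apply (14) with $x=\Phi(b)$, $u=b$, the vectors $\Omega,\zeta_1,\dots,\zeta_k\in\mathcal Z$, and $\chi(S)=h(V\zeta_1,\dots,V\zeta_k)$, where $h\in C^1_c(\mathbb C^k)$. The entries of $S^x-(V\xi)S$ that enter the right side are $V(x\zeta_i)-V\xi\,V\zeta_i$ and $\Gamma(\zeta_i,\xi)$. The former vanish by Lemma 9(b), and the latter because $\zeta_i^\circ=0$. By density of $\mathcal A$ in $H$,
$$\mathbb E[\partial_{Tu}F\mid\mathcal G]=\mathbb E[V(u-Tu)\,F\mid\mathcal G],\qquad u\in H. \tag{17}$$
Taking $F=1$ and using the density of $\operatorname{ran}(I-T)$ in $\mathcal Z^\perp$, we get $\mathbb E[Vu\mid\mathcal G]=V\Pi_{\{1\}}u$.

Consider the random state $\tilde\omega=\mathbb E[\sigma\mid\mathcal G]$. Since $\tilde\omega(a)=V\Pi_{\{1\}}a$, it generates $\mathcal G$ up to null sets. Let $\pi$ be its law, and let $Q_\omega$ be the conditional law of $\sigma$ given $\tilde\omega=\omega$. Then $Q_\omega$ has barycentre $\omega$ for almost every $\omega$.

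For $a,b\in\mathcal A$, the field of the vector $b\,\Pi_{\{1\}}a$ is $\tilde\omega(a)\,b_\sigma$. So $H$, viewed as a space of fields, is invariant under multiplication by each $\tilde\omega(a)$. By polynomial approximation, it contains $h(\tilde\omega)\,b_\sigma$ for every bounded Borel function $h$. These fields span a dense subspace of $\int^\oplus L^2(\omega)\,\pi(d\omega)$. Thus $\pi$ is orthogonal.

Let $T_\omega$ be the operator (1) for the prior $Q_\omega$. Computing matrix elements gives $T=\int^\oplus T_\omega\,\pi(d\omega)$, and hence $\mathcal Z=\int^\oplus\ker(I-T_\omega)\,\pi(d\omega)$. Every element of $\mathcal Z$ has a field of the form $h(\tilde\omega)\Omega_\sigma$. Therefore $\ker(I-T_\omega)=\mathbb C\Omega$ for almost every $\omega$.

Now apply (17) with $u$ in a countable dense subset of $\mathcal A$ and with $F$ a monomial in elements of that subset. By continuity, almost every $Q_\omega$ satisfies (2). Proposition 2 and Lemma 10 show that it is the prior of an NPS.

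Conversely, let $Q$ have the stated form. Orthogonality of $\pi$ identifies $H$ with $\int^\oplus L^2(\omega)\,\pi(d\omega)$, and computing matrix elements again gives $T=\int^\oplus T_\omega\,\pi(d\omega)$. Almost every $Q_\omega$ satisfies (2), by Proposition 2. Integrating over $\omega$ gives (2) for $Q$, so the sequence is Hoeffding-decomposable. ∎

## REFERENCES

[1] PECCATI G. (2004) Hoeffding-ANOVA decompositions for symmetric statistics of exchangeable observations, *Ann. Probab.*, **32**(3A), 1796–1829.

[2] EL-DAKKAK O., G. PECCATI (2008) Hoeffding decompositions and urn sequences, *Ann. Probab.*, **36**(6), 2280–2310.

[3] EL-DAKKAK O., G. PECCATI, I. PRÜNSTER (2014) Exchangeable Hoeffding decompositions over finite sets: a combinatorial characterization and counterexamples, *J. Multivariate Anal.*, **131**, 51–64.

[4] GERDJIKOV S., H. SARIEV, M. SAVOV (2026) Characterization of exchangeable Hoeffding-decomposable sequences, *C. R. Acad. Bulg. Sci.*, doi:10.7546/CRABS.2026.01.01.

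[5] SARIEV H., M. SAVOV (2024) Characterization of exchangeable measure-valued Pólya urn sequences, *Electron. J. Probab.*, **29**, paper no. 73.

[6] GUŢĂ M., C. BUTUCEA (2010) Quantum U-statistics, *J. Math. Phys.*, **51**, 102202.

[7] DE PALMA G., M. FANIZZA, C. MOWRY, R. O'DONNELL (2025) Non-iid hypothesis testing: from classical to quantum, arXiv:2510.06147.

[8] STØRMER E. (1969) Symmetric states of infinite tensor products of $C^*$-algebras, *J. Funct. Anal.*, **3**, 48–68.

[9] DIACONIS P., D. YLVISAKER (1979) Conjugate priors for exponential families, *Ann. Statist.*, **7**(2), 269–281.

[10] FARAUT J., A. KORÁNYI (1994) *Analysis on Symmetric Cones*, Oxford, Clarendon Press.

[11] BRATTELI O., D. W. ROBINSON (1987) *Operator Algebras and Quantum Statistical Mechanics 1*, 2nd ed., New York, Springer.

[12] ŻYCZKOWSKI K., H.-J. SOMMERS (2001) Induced measures in the space of mixed quantum states, *J. Phys. A*, **34**, 7111–7125.

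[13] HAYASHI M., A. DASGUPTA, N. A. WARSI (2026) Haar-Bayesian pure-state prediction under relative-entropy loss: arbitrary-effect reduction and global optimality, arXiv:2609.10072.

[14] PERSONICK S. D. (1971) Application of quantum estimation theory to analog communication over quantum channels, *IEEE Trans. Inform. Theory*, **17**(3), 240–246.

[15] CIFARELLI D. M., E. REGAZZINI (1990) Distribution functions of means of a Dirichlet process, *Ann. Statist.*, **18**(1), 429–442.

[16] HANDA K. (2002) Quasi-invariance and reversibility in the Fleming–Viot process, *Probab. Theory Related Fields*, **122**, 545–566.
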